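# Hidden nodes for ranking: Exact capacity and a quadratic law for the misranking error

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme learning machine (ELM) with $m$ hidden nodes interpolates $m$ samples. We ask how many nodes it needs only to rank them, with pairwise misranking error at most $\varepsilon$. For a uniformly random ranking the answer is $m-\Theta(m\sqrt\varepsilon+\log m)$, and no other fixed hidden layer saves more nodes in order of magnitude. The proof rests on an exact, distribution-free formula for the probability that a random subset of the pairs can be ranked without error. This formula is a $q$-analogue of Cover's count of linearly inducible orderings. A linear program attains the optimal order of error, whereas the least square algorithm ELMRank incurs at least the square root of that order.

**Keywords:** Learning theory; Ranking; Extreme learning machine; Capacity; Pairwise misranking error

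## 1. Introduction

The extreme learning machine (ELM) draws its hidden nodes at random and trains only the output weights. Its basic capacity theorem says that $m$ nodes almost surely interpolate $m$ distinct samples (Huang, Zhu, & Siew, 2006). Chen, Peng, Zhou, Li, and Pan (2014) used this architecture for ranking. Their algorithm, ELMRank, minimizes a pairwise least square loss. They found it less successful in pairwise misranking error than in squared error, and left the choice of loss open.

A ranking function has to reproduce only the order of the labels. This suggests a question: how many hidden nodes can be saved when a misranking error $\varepsilon$ is allowed, and does ELMRank realize the saving? As is usual in capacity theory (Cover, 1965), we study it for random labels.

The case $\varepsilon=0$ is classical. Cover (1967) counted the linearly inducible orderings of $m$ generic points by Stirling numbers; see also Kabluchko, Vysotsky, and Zaporozhets (2017). The count has a threshold at dimension about $m-\log m$ (Godland, Kabluchko, & Thäle, 2021). For $\varepsilon>0$, Thorburn, Polukarov, and Ventre (2022) gave lower bounds in the related Euclidean preference model by counting permutations, without matching upper bounds. For comparisons on a graph and Gaussian features, Zhang (2026) expressed the probability of separability through conic intrinsic volumes. That work evaluates them for independent fair votes and proves a phase transition for disjoint copies of a fixed graph. To our knowledge, neither the order of the optimal misranking error nor the capacity for randomly sampled pairs of one ranking has been determined.

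Let $n=m-k$ be the number of hidden nodes. Our contributions are the following.

- Suppose each pair is observed with probability $p$. We find the exact probability that all observed pairs can be ranked correctly. It is the same for every hidden layer in general position. When $mp\to\infty$, it has a sharp threshold at $k\sim\pi^2/(6p)+\log m$.
- For $k\ge(1+\delta)\log m$, the least number of misranked pairs has order $k^2$. The lower bound holds for every fixed hidden layer. For $\log m\ll k\le0.49m$, the number lies between $0.098k^2$ and $0.376k^2$.
- For uniform labels, ELMRank misranks at least a constant times $m(k-1)$ pairs on average, whatever its regularization parameters.

Section 2 describes the setting. Section 3 proves the exact formula, and Section 4 applies it to the misranking error. Section 5 concludes.

## 2. ELM-based ranking and general position

Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct, where $m\ge2$. Let $0\le n\le m-1$ and $k=m-n$. The hidden layer output matrix $H=[\phi(\alpha_j,x_i)]$ has size $m\times n$ and rows $h_1,\dots,h_m$. Adding a constant to all scores does not change a ranking, so we work with the score space
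$$V=\{H\beta+b\mathbf 1:\beta\in\mathbb R^n,\ b\in\mathbb R\}.$$

The labels $y_1,\dots,y_m$ are independent draws from one continuous distribution, and are independent of $H$. Their ranking is therefore uniform. Except in Proposition 1, $H$ is held fixed in all probabilities. Define
$$\operatorname{mis}(v)=\#\{(i,j):y_i>y_j,\ v_i\le v_j\},\qquad D(H)=\min_{v\in V}\operatorname{mis}(v).$$
The misranking error of $v$ is $\operatorname{mis}(v)/\binom m2$.

**Definition 1.** The matrix $H$ is in *general position* if, for every forest on $[m]=\{1,\dots,m\}$ with at most $n$ edges, the vectors $h_i-h_j$ indexed by its edges are linearly independent.

The analyticity argument behind ELM interpolation also gives this property.

**Proposition 1.** *Let $\phi((a,b),x)$ be the sigmoid node $1/(1+e^{-a\cdot x-b})$ or the Gaussian node $e^{-b\|x-a\|^2}$. If $(\alpha_1,\dots,\alpha_n)$ has a density, then $H$ is almost surely in general position.*

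**Proof.** Suppose $\sum_ic_i\phi(\cdot,x_i)\equiv0$ on $\mathbb R^{d+1}$. In the sigmoid case, multiply by $e^{-b}$ and let $b\to-\infty$. In the Gaussian case, set $b=1$. Either way we obtain a linear relation among distinct exponential functions of $a$, which forces all $c_i=0$.

Hence, for a forest with $n$ edges, the functions $\phi(\cdot,x_i)-\phi(\cdot,x_j)$ indexed by its edges are linearly independent. The determinant of their values at $\alpha_1,\dots,\alpha_n$ is then a nonzero real analytic function, whose zero set is null. There are finitely many such forests, and each smaller forest extends to one of them. ∎

For a partition $P$ of $[m]$ into $|P|$ blocks, let $\mathcal L_P$ be the space of vectors constant on each block.

**Lemma 1.** *Let $H$ be in general position.*

*(i) $V+\mathcal L_P=\mathbb R^m$ if and only if $|P|\ge k$.*

*(ii) If $k\ge2$, then $[H,u]$ is in general position for almost every $u\in\mathbb R^m$. Consequently, matrices in general position are dense.*

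**Proof.** (i) Necessity follows from $\dim(V+\mathcal L_P)\le n+|P|$. If $|P|\ge k$, spanning trees of the blocks form a forest with $m-|P|\le n$ edges. For any $u$, some $H\beta$ has the same differences as $u$ along these edges. Then $u-H\beta\in\mathcal L_P$.

(ii) Along a forest with $n+1$ edges, the differences of the rows of $H$ form a matrix of rank $n$, and the differences of $u$ range over $\mathbb R^{n+1}$. The relevant determinant is thus a nonzero linear function of $u$. Density follows by adding columns one at a time. ∎

## 3. Capacity analysis

Fix $p\in(0,1]$ and put $q=1-p$. Observe each pair of samples independently with probability $p$, and draw an arc $(i,j)$ if $\{i,j\}$ is observed and $y_i>y_j$. This is the random acyclic graph of Barak and Erdős (1984), with its vertices relabeled at random. Let
$$\mathcal C=\{v:v_i\ge v_j\text{ for all arcs }(i,j)\},$$
and let $\mathcal C_+$ be defined by the strict inequalities. We shall compute
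$$s_p(H)=\operatorname{Prob}\{V\cap\mathcal C_+\ne\emptyset\}.$$

Write $(q)_j=\prod_{i=1}^j(1-q^i)$, and set
$$c_q(m,r)=\frac{(q)_m}{m!}\sum_{|P|=r}\ \prod_{B\in P}\frac{(|B|-1)!}{1-q^{|B|}},\tag{1}$$
with $c_q(m,r)=0$ for $r\le0$. At $q=0$, this is the proportion of permutations of $[m]$ with $r$ cycles.

We use two facts about a fixed partition $P$. First, a uniform ranking consists of the rankings inside the blocks and the word recording which block occupies each position. These are independent and uniform. Given the ranking, the numbers of arcs from one block to another have a joint law that depends only on the word. Hence the arc sets inside different blocks are independent of one another and of these numbers.

Second, fix an order of the blocks. No arc runs from a later block to an earlier one exactly when no inversion of the word is observed. By MacMahon's formula for the inversion generating function of words (Stanley, 2012, Proposition 1.7.1), this has probability
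$$\mathbb E\,q^{\operatorname{inv}}=\frac{(q)_m}{m!}\prod_{B\in P}\frac{|B|!}{(q)_{|B|}}.\tag{2}$$

For $B\subset[m]$, let $K_B$ be the convex cone generated by the vectors $e_i-e_j$, where $(i,j)$ is an arc inside $B$. Write $w(S)=\sum_{i\in S}w_i$. Call $w\in\mathbb R^B$ *primitive* if $w(B)=0$ and $w(S)\ne0$ for every nonempty proper subset $S$ of $B$. The next lemma reduces at $q=0$ to a consequence of the cycle lemma of Spitzer (1956).

**Lemma 2.** *If $|B|=j\ge1$ and $w\in\mathbb R^B$ is primitive, then*
$$\operatorname{Prob}\{w\in K_B\}=\frac{(q)_{j-1}}{j}.$$

**Proof.** The case $j=1$ is trivial, so let $j\ge2$. Call $S\subset B$ *closed* if no arc runs from $B\setminus S$ to $S$. A vector is nonincreasing along all arcs exactly when it is a constant plus a nonnegative combination of indicators of closed sets, as one sees from its upper level sets. By Farkas' lemma, whenever $w(B)=0$,
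$$w\in K_B\iff w(S)\ge0\text{ for every closed }S.\tag{3}$$
Thus $F(w)=\operatorname{Prob}\{w\in K_B\}$ is constant on each region cut out of $\{w(B)=0\}$ by the hyperplanes $\{w(S)=0\}$.

Consider two regions with a common facet in $\{w(S)=0\}$, and put $S'=B\setminus S$. Only $S$ and $S'$ define this hyperplane. Take $w^+$ and $w^-$ in the two regions, with $w^+(S)>0>w^-(S)$, and take $w^0$ in the relative interior of the facet. By (3), $w^+\in K_B$ if and only if $w^0\in K_B$ and $S'$ is not closed. The same holds for $w^-$ with $S$ in place of $S'$. Therefore
$$F(w^+)-F(w^-)=\operatorname{Prob}\{w^0\in K_B,\ S\text{ closed}\}-\operatorname{Prob}\{w^0\in K_B,\ S'\text{ closed}\}.$$

If $S$ or $S'$ is closed, all arcs between them have the same direction. Since $w^0(S)=0$, these arcs have coefficient zero in any nonnegative representation of $w^0$. On either event, $w^0\in K_B$ is thus equivalent to $w^0\in K_S+K_{S'}$. By independence,
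$$F(w^+)-F(w^-)=\operatorname{Prob}\{w^0\in K_S+K_{S'}\}\,\big(\operatorname{Prob}\{S\text{ closed}\}-\operatorname{Prob}\{S'\text{ closed}\}\big).$$
Reversing the ranking shows that the last factor is zero. Any two regions are joined by a sequence of adjacent regions, so $F$ is constant on the primitive vectors.

Now take $w=(j-1,-1,\dots,-1)$. By (3), $w\in K_B$ exactly when every nonempty closed set contains the first sample. As the graph is acyclic, this means that every other sample has an incoming arc. So the first sample must be ranked highest, and for each $1\le t<j$, the sample in position $t+1$ must be joined to one of the $t$ samples above it. The probability is $j^{-1}\prod_{t=1}^{j-1}(1-q^t)$. ∎

We next treat translates of $V$. The proof projects a generic point and records the face on which it lands. This device is related to the work of Klivans and Swartz (2011) on projection volumes of hyperplane arrangements.

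**Lemma 3.** *If $H$ is in general position, then for almost every $u\in\mathbb R^m$,*
$$\operatorname{Prob}\{(u+V)\cap\mathcal C_+\ne\emptyset\}=\sum_{r=k}^mc_q(m,r).$$

**Proof.** Let $\Pi$ be the orthogonal projection onto $V$. For $|P|\ge k$, define
$$T_P:\mathcal L_P\times\mathcal L_P^\perp\to\mathbb R^m,\qquad T_P(v,w)=v-\Pi w.$$
If $v=\Pi w$, then $0=\langle v,w\rangle=\|\Pi w\|^2$. Hence $v=0$ and $w\in(V+\mathcal L_P)^\perp=\{0\}$. So $T_P$ is a linear bijection.

Put $(v^P,w^P)=T_P^{-1}u$. For $u$ outside finitely many proper subspaces, the following hold:

- $u\notin V+\mathcal L_P$ whenever $|P|<k$;
- whenever $|P|\ge k$, the level sets of $v^P$ are exactly the blocks of $P$, and $w^P$ is primitive on each block.

Fix such a $u$. For $|P|\ge k$, let $\Omega_P$ be the event that $v^P\in\mathcal C$ and $w^P\in\sum_{B\in P}K_B$.

If $(u+V)\cap\mathcal C$ is nonempty, it has a unique point nearest to $u$. By the Kuhn–Tucker conditions, $v$ is this point if and only if $v\in\mathcal C$ and $v-u=\Pi w$ for some $w\in\sum_{B\in P}K_B$, where $P$ is the partition into level sets of $v$. In that case $u\in V+\mathcal L_P$, so $|P|\ge k$. Also $w\in\mathcal L_P^\perp$, so $(v,w)=(v^P,w^P)$. It follows that the events $\Omega_P$ are disjoint and that their union is $\{(u+V)\cap\mathcal C\ne\emptyset\}$.

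On $\Omega_P$, Lemma 1 gives $v'\in V$ with $y-v'\in\mathcal L_P$. Then $v^P+\eta v'\in\mathcal C_+$ for small $\eta>0$. The union therefore also equals $\{(u+V)\cap\mathcal C_+\ne\emptyset\}$.

The vectors $v^P$ and $w^P$ are not random. Order the blocks by decreasing value of $v^P$. Independence, (2) and Lemma 2 give
$$\operatorname{Prob}(\Omega_P)=\frac{(q)_m}{m!}\prod_{B\in P}\frac{|B|!}{(q)_{|B|}}\cdot\frac{(q)_{|B|-1}}{|B|}=\frac{(q)_m}{m!}\prod_{B\in P}\frac{(|B|-1)!}{1-q^{|B|}}.\tag{4}$$
Summing over $|P|\ge k$ proves the lemma. ∎

When $k=1$, we have $V=\mathbb R^m$, so the weights on the right of (4) sum to one over all partitions. Let $N$ be the number of blocks of a random partition with these weights. Then $\operatorname{Prob}\{N=r\}=c_q(m,r)$.

**Theorem 1.** *For every $m\times(m-k)$ matrix $H$ in general position,*
$$s_p(H)=1-2\big[c_q(m,k-1)+c_q(m,k-3)+\cdots\big]\tag{5}$$
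*and*
$$\operatorname{Prob}\{N>k\}\le s_p(H)\le\operatorname{Prob}\{N\ge k\}.\tag{6}$$
*The upper bound in (6) holds for every $m\times(m-k)$ matrix.*

**Proof.** For $k=1$, both sides of (5) equal one. For $k\ge2$, choose $u$ such that $H'=[H,u]$ is in general position and Lemma 3 applies to $u$ and $-u$.

The set of $t\in\mathbb R$ for which $tu+V$ meets $\mathcal C_+$ is open, convex and invariant under positive scaling. It is therefore empty, $(0,\infty)$, $(-\infty,0)$ or $\mathbb R$. Writing $\chi(A)$ for the indicator that $A$ meets $\mathcal C_+$, we get in all four cases
$$\chi(V)+\chi(V+\mathbb Ru)=\chi(u+V)+\chi(-u+V).$$
Taking expectations yields $s_p(H)+s_p(H')=2\operatorname{Prob}\{N\ge k\}$. Now (5) follows by induction on $k$.

Denote the value in (5) by $\sigma_k$. We have shown that $\sigma_k+\sigma_{k-1}=2\operatorname{Prob}\{N\ge k\}$ for $2\le k\le m$. Moreover $\sigma_k\le\sigma_{k-1}$, since adding a column enlarges $V$. These relations give (6), the remaining endpoint cases being trivial.

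Finally, there are finitely many arc sets, and any that is strictly satisfied by some $H\beta$ remains so after a small perturbation of $H$. By density, the upper bound extends to all matrices. ∎

At $p=1$, (5) is the formula of Cover (1967). To locate the threshold for other $p$, we estimate the moments of $N$.

**Lemma 4.** *Let $\rho_j=(q)_m/(q)_{m-j}$. Then*
$$\mu:=\mathbb EN=\sum_{j=1}^m\frac{\rho_j}{j(1-q^j)},\qquad\operatorname{Var}N\le\mu,\qquad\mathbb Ez^N\le e^{(z-1)\mu}\quad(z\ge1).$$
*If $q=e^{-\theta}$ with $0<\theta\le\infty$, then $\mu\le1+\log m+\pi^2/(6\theta)$.*

**Proof.** The normalization of (4) says that the products in (1), summed over all partitions of an $l$-element set, give $l!/(q)_l$. This also holds for $l=0,1$. Hence the expected number of ordered $s$-tuples of distinct blocks with sizes $j_1,\dots,j_s$ and total size $j\le m$ is
$$\frac{(q)_m}{m!}\cdot\frac{m!}{j_1!\cdots j_s!\,(m-j)!}\cdot\frac{(m-j)!}{(q)_{m-j}}\prod_{i=1}^s\frac{(j_i-1)!}{1-q^{j_i}}=\rho_j\prod_{i=1}^s\frac1{j_i(1-q^{j_i})}.$$
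The case $s=1$ gives the mean.

Since $\rho_j$ is the product of the $j$ largest factors of $(q)_m$, we have $\rho_j\le\prod_i\rho_{j_i}$. Thus $\mathbb E[N(N-1)\cdots(N-s+1)]\le\mu^s$. Taking $s=2$ bounds the variance, and expanding $(1+(z-1))^N$ bounds $\mathbb Ez^N$. The last assertion follows from $\rho_j\le1$ and $(1-e^{-j\theta})^{-1}\le1+(j\theta)^{-1}$. ∎

**Corollary 1.** *Let $H$ be in general position. Then $s_p(H)\le\mu/(k-\mu)^2$ for $k>\mu$, and $s_p(H)\ge1-\mu/(k-\mu)^2$ for $k<\mu$. As $m\to\infty$,*
$$\mu\sim\begin{cases}\dfrac{\pi^2}{6p}+\log m,&mp\to\infty,\\[2mm]\dfrac ma\operatorname{Li}_2(1-e^{-a}),&mp\to a\in(0,\infty),\end{cases}$$
*where $\operatorname{Li}_2(x)=\sum_{j\ge1}x^j/j^2$.*

**Proof.** The probability bounds follow from (6) and Chebyshev's inequality.

Let $mp\to\infty$. Lemma 4 gives the upper estimate for $\mu$, because $\theta\ge p$. For the lower estimate, use $1-q^j\le\min(1,jp)$, together with $\rho_j\ge1-je^{-mp/2}$ for $j\le m/2$. For fixed $j_0$, the terms with $j\le j_0$ contribute at least $(1-o(1))p^{-1}\sum_{j\le j_0}j^{-2}$. If $p\ge m^{-1/2}$, the terms with $j_0<j\le m/2$ contribute at least $(1-o(1))\log m$. Otherwise $\log m$ is negligible compared with $1/p$. Now let $j_0\to\infty$.

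If $mp\to a$, the $j$th term of $\mu/m$ tends to $(1-e^{-a})^j/(aj^2)$ and is at most $(1-q^m)^j/(mp)$. Dominated convergence applies. ∎

When $mp\to a$, about $am/2$ pairs are observed. As $a\to0$, the critical number of nodes $m-\mu$ is about $am/4$. The formula thus connects the capacity of two patterns per weight (Cover, 1965) with the threshold $m-\log m$ for complete rankings.

## 4. Applications to the misranking error

We now count errors over all $\binom m2$ pairs. An algorithm gives the upper bound on $D(H)$, and Theorem 1 gives the lower bound.

### 4.1. Algorithm and parameter selection

Interpolating $n$ samples and ignoring the other $k$ can cost on the order of $km$ pairs. Algorithm 1 instead confines all errors to two short groups at the ends of the ranking.

**Algorithm 1.** *Require:* $H$ in general position, labels $y$, and an integer $L$ with $k\le L\le m-1$.

1. Draw $\ell\sim\operatorname{Bin}(L,1/2)$. Let $S_+$ contain the $\ell$ highest samples, $S_-$ the $L-\ell$ lowest, and $R$ the rest. Let $o=\min R$ and $g_i=h_i-h_o$. Put $\xi_i=\pm1$ for $i\in S_\pm$.
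2. By a rule depending only on $H,S_+,S_-$, find a vertex $\beta$ of the polytope
$$\langle g_i,\beta\rangle=0\ \ (i\in R),\qquad\xi_i\langle g_i,\beta\rangle\ge0\ \ (i\notin R),\qquad\sum_{i\notin R}\xi_i\langle g_i,\beta\rangle=1.$$
Report failure if it is empty.
3. Let $Z=\{i:\langle g_i,\beta\rangle=0\}$, and solve $\langle g_i,\gamma\rangle=y_i-y_o$ for $i\in Z$.
4. Return $\hat\beta=\beta+\eta\gamma$, with $\eta>0$ small enough to preserve all strict inequalities between entries of $H\beta$.

**Lemma 5.** *Algorithm 1 succeeds with probability at least $\operatorname{Prob}\{\operatorname{Bin}(L-1,1/2)\ge k-1\}$. On success, $\operatorname{mis}(H\hat\beta)\le L^2/2$. Moreover, given $S_+$ and $S_-$, this count has variance at most $L^3$ and mean at most*
$$\frac{\ell^2+(L-\ell)^2}4-\frac{(L-k)^2}8.$$

**Proof.** By Definition 1 applied to stars, any $n$ of the $g_i$ with $i\ne o$ are independent. In particular, the set in Step 2 is bounded. The equations indexed by $R$ define a space of dimension $L-k+1$, on which any $L-k+1$ of the remaining $L$ functionals are independent. By the function counting theorem (Cover, 1965), these functionals realize $2\sum_{i=0}^{L-k}\binom{L-1}i$ strict sign patterns.

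Every possible pair $(S_+,S_-)$ has probability $2^{-L}/\binom mL$. The signs $\xi_i$ are thus uniform given $R$, and the bound on the success probability follows.

At a vertex, at least $n-1$ of the numbers $\langle g_i,\beta\rangle$ with $i\ne o$ vanish. Since $\beta\ne0$, the ties among the entries of $H\beta$ contain no forest with $n$ edges. Hence $|Z|=n$, there are no other ties, and Step 3 has a solution.

The output ranks all pairs inside $Z$ correctly, and $Z\supset R$. By the sign constraints, it also ranks correctly every pair taken from two different sets among $S_+,R,S_-$. The only remaining pairs lie inside $S_+$ or inside $S_-$, and not inside $Z$. As $|Z\cap S_+|+|Z\cap S_-|=L-k$, convexity bounds their number by
$$\frac{\ell^2+(L-\ell)^2}2-\frac{(L-k)^2}4\le\frac{L^2}2.$$

The predicted order of these pairs is determined by $\beta$. Given $S_+$ and $S_-$, the true rankings inside the two groups are independent and uniform. Each remaining pair is therefore misranked with probability $1/2$, and the events for two disjoint pairs are independent. Each pair meets fewer than $2L$ of these pairs, which gives the variance bound. ∎

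We shall take $L=3k$ for a nonasymptotic bound, and $L=2k+\lceil k^{2/3}\rceil$ for a better constant.

### 4.2. The optimal error

The lower bound requires no assumption on the hidden layer. The pair sampling of Section 3 enters only through its proof.

**Theorem 2.** *For every real $m\times(m-k)$ matrix $H$, every $t\ge0$ and every $z>1$,*
$$\operatorname{Prob}\{D(H)\le t\}\le\exp\Big\{\pi\sqrt{\tfrac23(z-1)t}+(z-1)(1+\log m)-k\log z\Big\}.\tag{7}$$

**Proof.** Let $q=e^{-\theta}$ with $\theta>0$. Given the labels, choose $v\in V$ with $\operatorname{mis}(v)=D(H)$. With conditional probability $q^{D(H)}$, none of its misranked pairs is observed, and then $v\in\mathcal C_+$. By Theorem 1,
$$e^{-\theta t}\operatorname{Prob}\{D(H)\le t\}\le\mathbb E\,q^{D(H)}\le s_p(H)\le\operatorname{Prob}\{N\ge k\}\le z^{-k}\,\mathbb Ez^N.$$
Lemma 4 now gives
$$\operatorname{Prob}\{D(H)\le t\}\le\exp\Big\{\theta t+\frac{(z-1)\pi^2}{6\theta}+(z-1)(1+\log m)-k\log z\Big\}.$$
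Taking the infimum over $\theta$ proves (7). ∎

We can now answer the question of the introduction.

**Theorem 3.** *Let $H$ be in general position, and fix $\delta>0$. With probability at least $1-e^{-k/6}$, we have $D(H)\le9k^2/2$. Each of the following holds with probability tending to one as $m\to\infty$, uniformly in $H$.*

*(i) If $k\le(1-\delta)\log m$, then $D(H)=0$.*

*(ii) If $k\ge(1+\delta)\log m$, then $c_\delta k^2\le D(H)\le9k^2/2$, where $c_\delta>0$ depends only on $\delta$.*

*(iii) If $k/\log m\to\infty$ and $k\le0.49m$, then $0.098k^2\le D(H)\le0.376k^2$.*

**Proof.** If $3k\ge m$, the bound $9k^2/2$ is trivial. Otherwise apply Lemma 5 with $L=3k$. Hoeffding's inequality bounds the failure probability by $\exp\{-(k+3)^2/(6k-2)\}\le e^{-k/6}$.

Part (i), which is classical, is Corollary 1 with $p=1$.

For (ii), choose $z>1$ with $z-1<(1+\delta)\log z$. At $t=ck^2$, the exponent in (7) is at most
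$$z-1+k\Big(\pi\sqrt{\tfrac23(z-1)c}+\frac{z-1}{1+\delta}-\log z\Big).$$
The bracket is negative for sufficiently small $c=c_\delta$.

For the lower bound in (iii), take $z=5$ and note that $\pi\sqrt{8\cdot0.098/3}<1.607<\log5$. For the upper bound, take $L=2k+\lceil k^{2/3}\rceil$, which is less than $m$ for large $m$. With probability tending to one, Algorithm 1 succeeds and $|\ell-L/2|\le k^{2/3}$. Lemma 5 then bounds the conditional mean by $(3/8+o(1))k^2$ and the variance by $O(k^3)$. Chebyshev's inequality finishes the proof. ∎

**Corollary 2.** *For $0\le n<m$, let $H_n$ be an $m\times n$ matrix in general position, for example the first $n$ nodes of an ELM. For $\varepsilon\in[0,1]$, let $n_\varepsilon$ be the least $n$ with $\operatorname{Prob}\{D(H_n)\le\varepsilon\binom m2\}\ge1/2$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1(m\sqrt\varepsilon+\log m)\le m-n_\varepsilon\le c_2(m\sqrt\varepsilon+\log m).$$

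**Proof.** Put $t=\varepsilon\binom m2$ and $k=m-n_\varepsilon$. Taking $z=2$ in (7) gives $k\log2\le\pi\sqrt{2t/3}+1+\log(2m)$.

Conversely, $k\ge1$ because $D(H_{m-1})=0$. Theorem 3 gives $k\ge\lfloor\sqrt{2t}/3\rfloor$ whenever this integer is at least $5$. It also gives $k\ge\lfloor\frac12\log m\rfloor$ for large $m$. These three bounds imply the lower estimate. ∎

For comparison, when $k$ is about $\sqrt m$, multiplying Cover's count by the size of a Kendall tau ball gives a lower bound only of order $k$. Theorem 2 gives the true order $k^2$. It also applies to the $d$-dimensional Euclidean preference model of Thorburn et al. (2022), whose scores are linear in the $d+1$ features $(x,\|x\|^2)$ up to an additive constant.

### 4.3. Comparison with ELMRank

Let $J=I-\frac1m\mathbf 1\mathbf 1^T$, $A=\frac2mH^TJH+\lambda I$ and $b=\frac2mH^TJy$. The output weights of Chen et al. (2014) are $A^{-1}b$, or $(A^TA+I/C)^{-1}A^Tb$ in the stabilized version. For fixed $\lambda$ and $C$, both give training scores $Wy$, where $W$ does not depend on $y$, has rank at most $n$, and satisfies $W\mathbf 1=0$.

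We use Lemma 3 of Balcan and Long (2013): under an isotropic log-concave distribution, two nonzero linear functionals have different signs with probability at least an absolute constant times the angle between them.

**Theorem 4.** *Suppose the labels have a log-concave density, such as the uniform density on $[0,M]$. Let $W$ be a fixed $m\times m$ matrix with rank at most $m-k$ and $W\mathbf 1=0$. Let $Q$ be the orthogonal projection onto $\ker W$, and put $\tau=\max_iQ_{ii}\le1$. Then, for an absolute constant $c>0$,*
$$\mathbb E\operatorname{mis}(Wy)\ge\frac{c\,m(k-1)}{\sqrt\tau}\ge c\,m(k-1).$$

**Proof.** Since $W\mathbf 1=0$, we may center and rescale the labels so that $y$ is isotropic. Fix $i<j$, and put $g=e_i-e_j$ and $a=W^Tg$. The true and predicted differences are $\langle g,y\rangle$ and $\langle a,y\rangle$.

If $a=0$, the pair is always misranked. Otherwise $a\perp\ker W$ shows that the angle $\vartheta$ between $a$ and $g$ satisfies $\sqrt2\sin\vartheta\ge\|Qg\|$. In both cases the pair is misranked with probability at least $c'\|Qg\|$, for an absolute constant $c'>0$.

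Since $\|Qg\|\le2\sqrt\tau$, this probability is at least $c'\|Qg\|^2/(2\sqrt\tau)$. It remains to sum, using
$$\sum_{i<j}\|Q(e_i-e_j)\|^2=m\operatorname{tr}Q-\mathbf 1^TQ\mathbf 1\ge m(k-1).\qquad∎$$

In the range of Theorem 3(ii), the best misranking error has order $(k/m)^2$. The expected error of ELMRank has order at least $k/m$, and at least $\sqrt{k/m}$ if $\tau=O(k/m)$. To reach expected error $\varepsilon$, ELMRank can therefore omit only $O(m\varepsilon+1)$ nodes.

## 5. Conclusion

Ranking $m$ randomly labeled samples with misranking error $\varepsilon$ requires $m-\Theta(m\sqrt\varepsilon+\log m)$ hidden nodes. Random sigmoid or Gaussian nodes achieve the best possible order of saving, but least square output weights do not. The lower bound comes from an exact capacity formula for randomly observed pairs.

These results concern the fit to the training sample, and make no claim about test error when the labels depend on the inputs. We have not determined the order of $D(H)$ inside the window $k=(1+o(1))\log m$. It also remains open whether $D(H)/k^2$ converges for $\log m\ll k\ll m$, and whether such a limit would depend on the hidden layer.

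## References

Balcan, M. F., & Long, P. M. (2013). Active and passive learning of linear separators under log-concave distributions. In *Proc. 26th Conference on Learning Theory*. arXiv:1211.1082.

Barak, A. B., & Erdős, P. (1984). On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM Journal on Algebraic and Discrete Methods*, *5*, 508–514.

Chen, H., Peng, J., Zhou, Y., Li, L., & Pan, Z. (2014). Extreme learning machine for ranking: Generalization analysis and applications. *Neural Networks*, *53*, 119–126.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, *EC-14*, 326–334.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, *15*, 434–439.

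Godland, T., Kabluchko, Z., & Thäle, C. (2021). Random cones in high dimensions II: Weyl cones. arXiv:2106.07244.

Huang, G. B., Zhu, Q. Y., & Siew, C. K. (2006). Extreme learning machine: Theory and applications. *Neurocomputing*, *70*, 489–501.

Kabluchko, Z., Vysotsky, V., & Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geometric and Functional Analysis*, *27*, 880–918.

Klivans, C. J., & Swartz, E. (2011). Projection volumes of hyperplane arrangements. *Discrete & Computational Geometry*, *46*, 417–426.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, *82*, 323–339.

Stanley, R. P. (2012). *Enumerative combinatorics, Vol. 1* (2nd ed.). Cambridge University Press.

Thorburn, L., Polukarov, M., & Ventre, C. (2022). Error in the Euclidean preference model. arXiv:2208.08160.

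Zhang, Y. (2026). Interpolation and separability thresholds of Bradley–Terry regression on comparison graphs. arXiv:2612.03258.
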